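\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amsthm, amssymb, enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newlist{enum}{enumerate}{2}
\setlist[enum]{itemsep=0ex, topsep=1ex, leftmargin=4ex, label={\arabic*})}

\DeclareMathOperator{\mean}{E}
\DeclareMathOperator{\pr}{P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\dis}{dis}
\def\drg{\mathrm{G}}
\def\dpois{\mathrm{Po}}
\def\eps{\varepsilon}
\def\ev{\lambda}
\def\sev{\lambda_\star}
\def\Reals{\mathbb{R}}
\def\toi{\to\infty}
\def\Cal#1{\mathcal{#1}}

\begin{document}
\begin{center}
  \textbf{\large
    Sharp asymptotics for the extremal eigenvalues of\\
    sparse random reversible Markov matrices
  } \\[1.5ex]
  Claude. Autonomous unpublished manuscript
\end{center}

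\begin{abstract}
  Fix $c>0$ and $p>0$, and let $M_n$ be the Markov matrix obtained
  from the adjacency matrix of $\drg(n,p/n)$ by adding $c/n$ to all
  entries and dividing each row by its sum.  Chi bounded the extremal
  eigenvalues of $M_n$ and asked for their limit and rate of
  convergence.  We show that for every $p\ne 1+c$, with probability
  tending to 1, all eigenvalues other than 1 lie strictly between
  $\pm1/\sqrt{1+c}$, and the distance from the extremal ones to these
  endpoints is of order $(1+c)^{\log^* n}/\log n$, where $\log^*$ is
  the iterated logarithm.  The distance is determined up to a factor
  $1+o(1)$ for the $l$th eigenvalue from either end, whenever $l\le
  n^{1-\alpha}$ with $\alpha>0$ fixed.  It is given by the Laplace
  transform of the discounted size of a Galton-Watson tree, whose
  offspring mean switches from $p$ to the subcritical dual of $p$ as
  $p$ crosses $1+c$.  At $p=1+c$ we show that the distance is of
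  smaller order, at most $(\log n)^{-2+o(1)}$.
\end{abstract}

\section{Introduction} \label{s:intro}
A random Markov matrix with a prescribed spectral gap is a convenient
source of dependent data with a prescribed mixing rate.  To use such a
matrix one needs to know the limit of the gap and how far the gap is
from its limit for a given number of states.  This paper studies these
questions for the sparse reversible matrices introduced by Chi
\cite{chi}.

Let $A_n$ be the adjacency matrix of a graph following $\drg(n,p/n)$,
in which each pair of the $n$ vertices is an edge with probability
$p/n$, independently.  Let $J_n$ be the $n\times n$ matrix with all
entries $1/n$.  Given $c>0$, let $D_n$ be the diagonal matrix of the
row sums of $cJ_n+A_n$, and put
\begin{align*}
  M_n = D_n^{-1}(cJ_n+A_n), \qquad \tau_c = 1/\sqrt{1+c}.
\end{align*}
The eigenvalues of $M_n$ are real.  Write them as $\ev_1(M_n)\le
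\cdots\le\ev_n(M_n)=1$.  The spectral gap is $1-\sev(M_n)$, where
$\sev(M_n)=\max_{i<n}|\ev_i(M_n)|$.

The main theorem of \cite{chi} states that for fixed $l$, with
probability tending to 1, both $\ev_{n-l}(M_n)$ and $-\ev_l(M_n)$ lie
between $\tau_c-o(1)$ and $\tau_{c/k}$, where $k=\lfloor p\rfloor+1$.
The bounds match only for $p<1$.  The simulations in \cite{chi}
indicated very slow convergence, and also raised the possibility that
$\sev(M_n)$ stays above $\tau_c$ by a fixed amount with nonvanishing
probability when $p>1$.  The limit and the rate of convergence were
left as questions.

The matrix $M_n$ is closely related to the regularized Laplacian of
network analysis, for which concentration bounds with unspecified
constants are given in \cite{llv}.  More precise information comes
from the Bethe Hessian \cite{skz} of a graph $G$,
\begin{align} \label{e:H}
  H_G(s) = (s^2-1)I + \Delta_G - sA_G,
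\end{align}
where $A_G$ is the adjacency matrix and $\Delta_G$ is the diagonal
matrix of degrees.  Its connection with regularized Laplacians is
developed in \cite{dct}; the values relevant to $\pm\tau_c$ are
$s=\pm\sqrt{1+c}$.  For $p>1$, all but one of the eigenvalues of the
nonbacktracking matrix of $\drg(n,p/n)$ have modulus at most $\sqrt
p+o(1)$ \cite{blm}.  Building on this, Stephan and Zhu \cite{sz} and
Dong and McKenzie \cite{dm} counted the negative outliers of $H_G(s)$
for $|s|$ at or slightly above $\sqrt p$, in the more general setting
of block models.  This approach limits the number of eigenvalues of
$M_n$ outside $[-\tau_c,\tau_c]$ when $p<1+c$.  It does not give the
distance of the other eigenvalues from $\pm\tau_c$, and for $p>1+c$
the relevant values of $s$ are inside the disc left uncontrolled by
\cite{blm}.  For $A_n$ itself, the extremal eigenvalues are governed
by the vertices of nearly maximal degree \cite{adk,hm}.  The analogous
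guess fails for $M_n$.  A star with $d$ leaves has the eigenvalue
$\tau_c\sqrt{d/(c+d)}$ after normalization, which suggests a distance
of order $\log\log n/\log n$, whereas the true distance turns out to
be of smaller order.

To state the result, put $\theta=1+c$.  Let $Z_k$ be the size of
generation $k$ of a Galton-Watson tree $T$, and write $\pr_t$ and
$\mean_t$ when its offspring distribution is $\dpois(t)$.  For
$0<t<\theta$, define
\begin{align} \label{e:phi}
  W=\sum_{k\ge0}\theta^{-k}Z_k, \qquad
  \phi_t(y)=\log\mean_t e^{yW}\quad (y\ge0), \qquad
  \xi_t=\phi_t^{-1}.
\end{align}
The function $\phi_t$ is finite and grows like a tower of
exponentials.  Its inverse $\xi_t(x)$ is of order $\theta^{\log^*x}$,
where $\log^*x$ is the number of times the logarithm must be applied
to $x$ to get a value at most 1.  For $p\ne\theta$, let
\begin{align*}
  \hat p=
  \begin{cases}
    p & \text{if } p<\theta,\\
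    \text{the solution in $(0,1)$ of } \hat pe^{-\hat p}=pe^{-p}
    & \text{if } p>\theta.
  \end{cases}
\end{align*}

\begin{theorem} \label{t:main}
  Fix $c>0$, $p>0$ and $\alpha\in(0,1)$.  Let $l=l_n$ be integers
  with $1\le l\le n^{1-\alpha}$.
  \begin{enum}
  \item If $p\ne1+c$, then each of $\tau_c-\ev_{n-l}(M_n)$ and
    $\tau_c+\ev_l(M_n)$, divided by
    \begin{align*}
      \frac{c}{2(1+c)^{3/2}}\cdot\frac{\xi_{\hat p}(\log n)}{\log(n/l)},
    \end{align*}
    converges to 1 in probability as $n\toi$.
  \item If $p=1+c$, then for any $\gamma>0$, with probability tending
    to 1, both $|\tau_c-\ev_{n-l}(M_n)|$ and $|\tau_c+\ev_l(M_n)|$ are
    at most $(\log n)^{-2+\gamma}$.
  \end{enum}
\end{theorem}

In particular, the spectral gap tends to $1-\tau_c$ for every $p>0$.
For $p\ne1+c$ it does so from above, with an excess of order
$(1+c)^{\log^*n}/\log n$.  Part 2) shows that $p=1+c$ is a true
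exception; we do not determine the exact order there.

Section \ref{s:tree} finds the probability that the Bethe Hessian of a
Galton-Watson tree has a small eigenvalue.  Section \ref{s:upper}
shows that the random graph has no more eigenvalues near or beyond
$\pm\tau_c$ than this probability accounts for.  There we add the
edges one at a time and follow a resolvent whose spectral parameter
moves with the graph.  The argument borrows the moving barrier of
\cite{bss,sv} and the exponential trace method of \cite{aw}.  A flow
of resolvents along the graph process is also used by Henheik and
Knowles \cite{hk}, for the bulk of $A_n$ when $p\gg(\log n)^2$.
Section \ref{s:lower} proves the matching lower bound and completes
the proof of Theorem \ref{t:main}.  Section \ref{s:rate}, which does
not depend on the other sections, gives a formula for $\phi_t$ and the
properties of $\xi_t$ used throughout.

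\subsection{Notation}
Graphs are simple.  The degree of a vertex $v$ is $d(v)$ and the graph
distance is $\dis(u,v)$.  In a tree with root $o$, the generation of
$v$ is $|v|$ and its parent is $\bar v$.  For a vector $f$, $f'$ is
its transpose and $|f|$ its Euclidean norm; $e_u$ are the coordinate
vectors, $1_n$ is the vector of 1's, and $\Reals^U$ is the space of
vectors supported on $U$.  Inequalities between symmetric matrices are
in the sense of quadratic forms, with a scalar standing for that
multiple of $I$.  The inverse of a principal submatrix is always
padded with zeros to full size.  Put $a_\pm=\max(\pm a,0)$ and
\begin{align*}
  L=\lfloor\log n/(\log\log n)^2\rfloor, \qquad
  N=(\log n)^{L+2}=n^{o(1)}.
\end{align*}
We always take $n$ large.  The letter $C$ denotes constants that
depend only on fixed parameters and may change from line to line.  A
quantity is \emph{negligible} if it is $O((\log n)^{-k})$ for every
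$k$.  An event holds w.h.p.\ if its probability tends to 1.

Throughout, $\eps=o(1)$ is a deterministic sequence, and
\begin{align*}
  r=\sqrt{\theta+\eps}, \qquad s\in\{r,-r\}, \qquad
  b=r^2-1=c+\eps, \qquad H_G=H_G(s).
\end{align*}
If $A_n=A_G$, then $D_n-s(cJ_n+A_n)=H_G-\eps-scJ_n$.  By Sylvester's
law of inertia,
\begin{align} \label{e:inertia}
  \text{the eigenvalues of } H_G-\eps-scJ_n
  \text{ have the same signs as the numbers } 1-s\ev_i(M_n).
\end{align}
For $p\ne\theta$, put
\begin{align*}
  \eps_n=c\,\xi_{\hat p}(\log n)/\log(n/l).
\end{align*}

We use two standard facts on the $\dpois(t)$ tree with $t>1$ and
extinction probability $q$ (\cite{lp}, Chapters 5 and 12).  First,
$\log q=t(q-1)$, and the tree conditioned on extinction is the
$\dpois(tq)$ tree; here $tq=\hat t$ if $t>\theta$.  Second, by the
Kesten-Stigum theorem, $Z_k/t^k$ converges almost surely to a finite
limit that is positive on survival.

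\section{Small eigenvalues on a Galton-Watson tree} \label{s:tree}
For a rooted tree $T$, let $H_T^L$ be the principal submatrix of $H_T$
on generations $0,\ldots,L$, and let $\mu(T)$ be its smallest
eigenvalue.  It depends on generations $0,\ldots,L+1$.  In this
section we fix $p_0>0$ with $p_0\ne\theta$, and $\delta\in(0,1/2)$.
We write $\phi=\phi_{\hat p_0}$ and $\xi=\xi_{\hat p_0}$, and assume
\begin{align} \label{e:range}
  \eps,\kappa\in[(\log n)^{-1},(\log n)^{-1/2}], \qquad x=1/\kappa.
\end{align}
All estimates are uniform in this range.  Note that $\eps\le x^{-1/2}$
and that, by Proposition \ref{p:rate}, $\xi(x^a)/\xi(\log n)\to1$ for
each fixed $a>0$.

\begin{prop} \label{p:tree}
  There is an interval $\Cal I$, equal to $[0,p_0]$ if $p_0<\theta$
  and to $[p_0-\eta,p_0]$ for some $\eta\in(0,1)$ if $p_0>\theta$,
  such that uniformly in $t\in\Cal I$,
  \begin{align} \label{e:tree-up}
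    \pr_t\{\mu(T)<\kappa\}
    \le n^{o(1)}\exp\{-(1-2\delta)c\,\xi(\log n)/\kappa\}.
  \end{align}
  On the other hand,
  \begin{align} \label{e:tree-low}
    \pr_{p_0}\{\mu(T)<\kappa\}
    \ge\exp\{-(1+\delta)c\,\xi(\log n)/\kappa\}.
  \end{align}
\end{prop}

The first lemma is a quantitative form of the bound for trees and
unicyclic graphs in \cite{chi}.

\begin{lemma} \label{l:form}
  Let $s$ be any real number with $|s|>1$.  If $T$ is a finite tree
  with root $o$, then
  \begin{align} \label{e:form}
    f'H_T(s)f=(s^2-1)f(o)^2+\sum_{v\ne o}[f(\bar v)-sf(v)]^2.
  \end{align}
  If $G$ is $T$, or $T$ with one more edge, then
  \begin{align} \label{e:unicyclic}
    f'H_G(s)f\ge\frac{|s|-1}{|s|+1}\,f'H_T(s)f
    \ge(|s|-1)^2\max_vf(v)^2.
  \end{align}
\end{lemma}
\begin{proof}
  Expanding the squares gives \eqref{e:form}.  As any vertex can serve
  as the root, $f'H_T(s)f\ge(s^2-1)f(v)^2$ for all $v$.  An extra edge
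  $\{u,v\}$ adds to the form
  \begin{align*}
    f(u)^2+f(v)^2-2sf(u)f(v)\ge-(|s|-1)[f(u)^2+f(v)^2]
    \ge-\frac{2}{|s|+1}f'H_T(s)f,
  \end{align*}
  which yields \eqref{e:unicyclic}.
\end{proof}

Put $Y_v=-1$ if $|v|=L+1$.  For $|v|\le L$, define recursively
\begin{align} \label{e:rec}
  S_v=\kappa+\sum_{w:\,\bar w=v}Y_w, \qquad
  Y_v=\begin{cases}
    S_v/(r^2-S_v) & \text{if } S_v<(1-\delta)c,\\
    0 & \text{otherwise}.
  \end{cases}
\end{align}
Let $S=S_o$, and let $\Cal F$ be the event that $S_v\ge(1-\delta)c$
for some $v$.  If $\Cal F$ does not occur, then Gaussian elimination
of $H_T^L-\kappa$ from generation $L$ toward the root has the pivot
$r^2-S_v$ at $v\ne o$ and the pivot $b-S$ at $o$.  Indeed, a child $w$
with $|w|\le L$ adds 1 to the degree of its parent and, when
eliminated, subtracts $r^2/(r^2-S_w)=1+Y_w$.  All these pivots are
positive, so
\begin{align} \label{e:pivot}
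  \mu(T)>\kappa \quad\text{and}\quad
  [(H_T^L-\kappa)^{-1}]_{oo}=1/(b-S)
  \quad\text{outside } \Cal F.
\end{align}
For $\kappa=\eps=0$, \eqref{e:rec} is, up to sign, the recursion for
the escape probabilities of the $\theta$-biased random walk.  That
walk can be transient only if the offspring mean exceeds $\theta$
\cite{lyons}, which is the source of the threshold in Theorem
\ref{t:main}.

\begin{lemma} \label{l:rec}
  There is an interval $\Cal I$ as in Proposition \ref{p:tree} such
  that, uniformly in $t\in\Cal I$,
  \begin{enum}
  \item $\pr_t(\Cal F)$ is at most the right hand side of
    \eqref{e:tree-up};
  \item $\mean_tS_+^2\le C\kappa^2$;
  \item if $p_0<\theta$, then $\mean_tS_+\le
    (1+\delta)\theta\kappa/(\theta-p_0)+p_0(p_0/\theta)^L$;
  \item if $p_0>\theta$, then $\pr_t\{S\le-1/C\}\ge1/C$.
  \end{enum}
\end{lemma}
\begin{proof}
  Write $S_h$ and $Y_h$ for the values at the root when $L$ is
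  replaced by $h\ge0$, and put $Y_{-1}=-1$.  Since the offspring
  distribution is Poisson,
  \begin{align} \label{e:F}
    F_h(y):=\log\mean_te^{yxS_h}=y+t(\mean_te^{yxY_{h-1}}-1).
  \end{align}
  Let $q=\hat p_0/p_0$.  It equals 1 if $p_0<\theta$ and is the
  extinction probability otherwise.  In both cases $\log q=\hat
  p_0-p_0$.  Put $\nu=(1+\delta)\phi'(0)=(1+\delta)\theta/(\theta-\hat
  p_0)$.  As $1+\hat p_0\nu/\theta=\nu-\delta$, we can fix $y_0>0$
  with $y+\hat p_0(e^{\nu y/\theta}-1)\le(\nu-\delta/2)y$ for $0\le
  y\le\theta y_0$.  Put $\rho_0=\delta y_0/4$ and
  $y_1=\xi(x^{1/4})/(1+\delta)$.  For $y\in[y_0,y_1]$, define
  \begin{align*}
    (g(y),\tilde g(y))=
    \begin{cases}
      (\nu y,\ \nu y/\theta) & \text{if } y\le\theta y_0,\\
      (\phi((1+\delta)y),\ \phi((1+\delta)y/\theta))
      & \text{if } y>\theta y_0.
    \end{cases}
  \end{align*}
  By the convexity of $\phi$ and its functional equation
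  \eqref{e:functional},
  \begin{align} \label{e:g}
    g(y)\le\phi((1+\delta)y)\le x^{1/4}, \qquad
    y+\hat p_0(e^{\tilde g(y)}-1)\le g(y)-2\rho_0.
  \end{align}
  Fix $\eta_0>0$ such that $(p_0+1)\eta_0\le\rho_0$, $1+\eta_0/q\le
  e^{\rho_0/(2\theta)}$, and, if $q<1$, $\eta_0<(1-q)/2$.  We claim
  that for suitable constants $\zeta>0$ and $\eta\in(0,\eta_0]$, for
  large $n$, all $t\in\Cal I$ and all $h\ge0$,
  \begin{gather}
    F_h(y)\le\log q+g(y)-\rho_0, \quad y_0\le y\le y_1,
    \tag{I$_h$}\\
    \pr_t\{Y_h\le-\zeta\}\ge1-q-\eta_0. \tag{II$_h$}
  \end{gather}
  The proof is by induction on $h$.  The $o(1)$ terms below do not
  depend on $h$.

  To get (I$_h$), it suffices to show
  \begin{align} \label{e:step}
    \mean_te^{yxY_{h-1}}\le qe^{\tilde g(y)}+\eta_0.
  \end{align}
  Indeed, $t\le p_0$, and either the right hand side of \eqref{e:step}
  is at least 1 or $p_0-t\le\eta_0$.  So \eqref{e:F} gives $F_h(y)\le
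  y+p_0(qe^{\tilde g(y)}-1)+(p_0+1)\eta_0$, and (I$_h$) follows from
  \eqref{e:g}.  For $h=0$, \eqref{e:step} is clear.  Let $h\ge1$ and
  $X=xS_{h-1}$.  If $X<-x^{1/3}$, then $xY_{h-1}\le-x^{1/3}/(2\theta)$.
  If $X>x^{1/3}$, then $xY_{h-1}\le X/(1+\delta c)\le X-x^{1/3}/C$.
  Since $F_{h-1}(y)\le x^{1/4}$ and $y\ge y_0$, both events contribute
  $o(1)$ to the left hand side of \eqref{e:step}.  If $|X|\le
  x^{1/3}$, then $xY_{h-1}=X/\theta+O(x^{-1/6})$.  As $y_1=x^{o(1)}$,
  it follows that
  \begin{align*}
    \mean_te^{yxY_{h-1}}
    \le(1+o(1))\mean_t[e^{yX/\theta};\,|X|\le x^{1/3}]+o(1).
  \end{align*}
  For $y>\theta y_0$, the last expectation is at most $qe^{\tilde
    g(y)-\rho_0}$ by (I$_{h-1}$) at $y/\theta$.  For $y\le\theta y_0$,
  note that $Y_{h-1}\le-\zeta$ implies $S_{h-1}\le-\zeta$, so that
  $\pr_t\{|X|\le x^{1/3}\}\le q+\eta_0$ by (II$_{h-1}$).  H\"older's
  inequality and (I$_{h-1}$) then bound the expectation by
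  \begin{align*}
    e^{F_{h-1}(y)/\theta}(q+\eta_0)^{1-1/\theta}
    \le qe^{\tilde g(y)-\rho_0/(2\theta)}.
  \end{align*}
  In either case \eqref{e:step} holds.

  Statement (II$_h$) is empty if $q=1$, so let $p_0>\theta$.  Mark the
  vertices of generation $k$ independently with probability $(1-q)/2$.
  By the Kesten-Stigum theorem, we can fix $k$ and $m$ such that, with
  $\pr_{p_0}$-probability greater than $1-q-\eta_0/2$, generations
  $0,\ldots,k$ contain at most $m$ vertices and at least $2\theta^k$
  vertices are marked.  Only finitely many marked trees are involved,
  so the same is true under $\pr_t$ for $t\in[p_0-\eta,p_0]$, if
  $\eta$ is small.  On each of these trees, run \eqref{e:rec} with
  $\kappa=\eps=0$.  If it is started from $Y=-\zeta$ at the marked
  vertices and $Y=0$ on the rest of generation $k$, then
  $Y_o\le-2\zeta+O(\zeta^2)$.  If it is started from $Y=-1$ on
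  generation $j$, where $1\le j\le k$, then $Y_o<0$.  Fix $\zeta$ so
  small that all these values of $Y_o$ are less than $-\zeta$.  By
  continuity, this remains true for small $\kappa$ and $\eps$, with
  the starting value 0 replaced by $\sqrt\kappa$.  It then also holds
  for all smaller starting values, because $Y_v$ is increasing in
  $S_v$ below $(1-\delta)c$.  This proves (II$_h$) for $h<k$.  For
  $h\ge k$, the values at generation $k$ are independent copies of
  $Y_{h-k}$.  Each is at most $-\zeta$ with probability at least
  $(1-q)/2$, by (II$_{h-k}$), and exceeds $\sqrt\kappa$ with
  probability $o(1)$, by (I$_{h-k}$) at $y_0$.  Coupling them with the
  marks gives (II$_h$), and the claim is proved.

  By (I$_h$) at $y_1$,
  \begin{align*}
    \pr_t\{S_h\ge(1-\delta)c\}\le\exp\{x^{1/4}-(1-\delta)cxy_1\}
    \le\exp\{-(1-2\delta)cx\,\xi(\log n)\}.
  \end{align*}
  The expected number of vertices with $|v|\le L$ is $n^{o(1)}$, so 1)
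  follows.  Part 2) follows from (I$_L$) at $y_0$, and part 4) from
  (II$_L$).  If $p_0<\theta$, then (I$_L$) at $y_0$ and Jensen's
  inequality give $\mean_tS\le\nu\kappa$.  Also $\mean_t(S_0)_-\le t$
  and $\mean_t(S_h)_-\le(t/\theta)\mean_t(S_{h-1})_-$.  These imply 3).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:tree}]
  The bound \eqref{e:tree-up} follows from \eqref{e:pivot} and Lemma
  \ref{l:rec}.  For \eqref{e:tree-low}, put $t=\hat p_0$ and
  $q=t/p_0$.  Since $\pr_{p_0}\ge q\pr_t$, we may work under $\pr_t$.
  Fix $\delta_1\in(0,c)$ with $(1+\delta_1)^2<1+\delta$, and let
  $y=(1+\delta_1)\xi(x)$.  Then $y\ge\xi(x^4)$ and
  $y/\theta+1\le\xi(x^{1/5})$.  Hence, by \eqref{e:functional},
  \begin{align*}
    \mean_te^{yW/\theta}=1+\frac{\phi(y)-y}{t}\ge x^3, \qquad
    \mean_t[e^{yW/\theta};\,W>x^{1/4}]\le e^{x^{1/5}-x^{1/4}}\le1.
  \end{align*}
  Split $[1,x^{1/4}]$ into unit intervals.  As $y=o(\log x)$, there is
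  an integer $w\in[1,x^{1/4}]$ with $\pr_t\{W\ge w\}\ge
  2x^2e^{-yw/\theta}$.  This inequality forces $w\toi$.

  Let $h=\lfloor x^{1/3}\rfloor$, and call a tree rich if $\sum_{k\le
    h}\theta^{-k}Z_k\ge w-1$ and $\theta^{-h-1}Z_{h+1}\le x^{-2}$.  By
  Markov's inequality and $yw=o(h)$,
  \begin{align*}
    \pr_t\{T\text{ is rich}\}\ge\pr_t\{W\ge w\}-Cx^2(t/\theta)^h
    \ge x^2e^{-yw/\theta}.
  \end{align*}
  Let $d=\lceil(1+\delta_1)c\theta x/(w-1)\rceil$, so that $d\le x$.
  The probability that the root has exactly $d$ children, each with a
  rich subtree, is at least
  \begin{align*}
    e^{-t}(tx^2e^{-yw/\theta}/d)^d\ge e^{-t-ywd/\theta}
    =\exp\{-(1+o(1))(1+\delta_1)^2cx\,\xi(\log n)\}.
  \end{align*}
  On this event, let $f(v)=s^{-|v|}$ for $|v|\le h+1$ and $f(v)=0$
  otherwise.  By \eqref{e:form}, $f'H_Tf\le b+dx^{-2}=c+o(1)$.  Since
  $h\eps\to0$, we have $|f|^2\ge(1-o(1))d(w-1)/\theta\ge
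  (1+\delta_1-o(1))cx$.  As $h+1\le L$, this gives $\mu(T)<\kappa$.
\end{proof}

\section{Upper bound of extremal eigenvalues} \label{s:upper}
Let $c$, $p$, $\alpha$ and $l$ be as in Theorem \ref{t:main}, and fix
$\gamma\in(0,1)$.  The goal of this section is the following.

\begin{prop} \label{p:upper}
  If $p\ne\theta$, let $\eps=\rho\eps_n$ with $\rho\in(0,1)$ fixed.
  If $p=\theta$, let $\eps=-(\log n)^{-2+\gamma}$.  Then w.h.p.\
  $\ev_{n-l}(M_n)<1/r$ and $\ev_l(M_n)>-1/r$.
\end{prop}

For a vertex $u$ of $G$, let $B(u)$ be the subgraph induced by the
vertices within distance $L+1$ of $u$, rooted at $u$.  Let $\Cal T$ be
the set of isomorphism classes of rooted trees of height at most $L+1$
with degrees at most $\log n$.  Such trees have at most $N$ vertices.
When writing $T\in\Cal T$ or $\chi(T)$ for a Galton-Watson tree, we
refer to its generations $0,\ldots,L+1$.  By the Chernoff bound,
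uniformly in $t\le p$, both $\pr_t\{T\notin\Cal T\}$ and the
probability that $\drg(n,t/n)$ has a degree above $\log n$ are
$O(n^{-10})$.  We need the usual comparison of $B(u)$ with $T$ in a
form that applies to rare events.

\begin{lemma} \label{l:compare}
  Let $G\sim\drg(n,t/n)$.  The following hold uniformly in $t\le p$.
  \begin{enum}
  \item Let $\Cal C\subset\Cal T$ and $j\in\{0,1,2\}$.  The probability
    that the breadth-first search tree of $B(u)$ is in $\Cal C$ and
    $B(u)$ has at least $j$ other edges is at most
    $n^{-j+o(1)}\pr_t\{T\in\Cal C\}$.
  \item Let $\chi$ be a $[0,1]$-valued function of rooted graphs that
    vanishes outside $\Cal T$.  Put $\pi=\mean_t\chi(T)$ and
    $X=\sum_u\chi(B(u))$.  Then $\mean X=(1+O(N^3/n))n\pi$ and $\var
    X\le n^{o(1)}(1+n\pi)$.
  \end{enum}
\end{lemma}
\begin{proof}
  In the search, a vertex explored after $i$ vertices have been found
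  has a binomial number of children with parameters $n-i$ and $t/n$.
  For $i,d\le2N$, the probability of $d$ children is $1+O(N^2/n)$
  times the $\dpois(t)$ probability.  So each tree in $\Cal T$ occurs
  with $1+O(N^3/n)$ times its $\pr_t$-probability.  Given the search
  tree, each of the at most $N^2$ unexamined pairs in it is an edge
  with probability $t/n$, independently.  This gives 1) and the
  formula for $\mean X$.  Searching first from $u$ and then from $v$
  shows in the same way that the pairs with disjoint $B(u)$ and $B(v)$
  contribute at most $(1+O(N^3/n))(n\pi)^2$ to $\mean X^2$.  If all
  degrees are at most $\log n$, then $B(u)$ meets $B(v)$ for at most
  $N^2$ vertices $v$.  Thus the other pairs contribute at most
  $N^2\mean X+O(1)$, and 2) follows.
\end{proof}

The next two lemmas are deterministic.  Fix $\delta\in(0,1/2)$, put
$\Lambda=(\log n)^9$, and suppose that $t\in[0,p]$, $\kappa\in[0,1]$
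and $z\in[-1,1]$ satisfy
\begin{align} \label{e:margin}
  z\le\kappa/(1+\delta), \qquad \kappa-z\ge(\log n)^{-2+\gamma}/C.
\end{align}
Let $G$ be a graph on $n$ vertices.  Call $u$ \emph{good} (at level
$\kappa$) if $B(u)$ has at most one cycle, its degrees are at most
$\log n$, and $f'H_Gf\ge\kappa|f|^2$ for all $f$ supported within
distance $L$ of $u$.  For such $f$ we have $f'H_Gf=f'H_{B(u)}f$, so
being good depends only on $B(u)$.  Given a set $U$ of vertices, let
\begin{align} \label{e:Q}
  Q=\text{the principal submatrix of } H_G-z+(bt/s)J_n \text{ on } U,
\end{align}
and let $R=Q^{-1}$ when it exists.  For a good $u\in U$, let $R^u$ be
the inverse of the principal submatrix of $H_G-z$ on $\{v\in
U:\dis(u,v)\le L\}$.

\begin{lemma} \label{l:local}
  Let $u\in U$ be good.
  \begin{enum}
  \item If $f$ is a unit eigenvector of $Q$ with eigenvalue at most
    $1/\Lambda$, then $f(u)$ is negligible.
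  \item If $Q\ge1/(2\Lambda)$, then $|Re_u-R^ue_u|$ is negligible,
    $R_{uu}\le C$, and $|Re_u|\le(\log n)^2$.
  \end{enum}
\end{lemma}
\begin{proof}
  We use a decay estimate of Agmon type \cite{agmon}.  Write $H=H_G$
  and $g=\kappa-z$.  For $f$ supported within distance $L$ of $u$,
  \eqref{e:margin} and \eqref{e:unicyclic} give
  \begin{align} \label{e:coercive}
    f'(H-z)f\ge g|f|^2, \qquad
    f'(H-z)f\ge\frac{\delta}{1+\delta}f'Hf\ge f(u)^2/C.
  \end{align}
  Also $\Delta_G=2H_G(s)-H_G(2s)+2s^2+1$, and $f'H_G(2s)f\ge0$ by
  Lemma \ref{l:form}.  Hence, for such $f$ and any $\ev\le1/\Lambda$,
  \begin{align} \label{e:weighted}
    f'(H-z-\ev)f\ge\frac gC\sum_v(1+d(v))f(v)^2.
  \end{align}

  Now let $f\in\Reals^U$ be any vector with $|f|\le1$ such that
  \begin{align} \label{e:approx}
    |[(H-z-\ev)f](v)|\le Cn^{-1/2}
    \quad\text{for all } v\in U \text{ with } \dis(u,v)\le L.
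  \end{align}
  We show that $f(u)$ is negligible.  Let $m=\lceil(\log
  n)^{1-\gamma/4}\rceil$, and let $\Sigma_j$ be the sum of
  $(1+d(v))f(v)^2$ over $\dis(u,v)\le jm$.  For $j\ge0$ with
  $(j+1)m\le L$, put $w(v)=\min\{1,(j+1-\dis(u,v)/m)_+\}$.  With
  products of vectors taken entrywise,
  \begin{align*}
    (wf)'(H-z-\ev)(wf)=(w^2f)'(H-z-\ev)f
    +s\sum[w(v_1)-w(v_2)]^2f(v_1)f(v_2),
  \end{align*}
  where the sum is over the edges $\{v_1,v_2\}$.  By
  \eqref{e:weighted} and \eqref{e:approx}, $g\Sigma_j/C\le
  C\sqrt{N/n}+r\Sigma_{j+1}/m^2$.  Since $gm^2\toi$, this gives
  $\Sigma_j\le\Sigma_{j+1}/2+n^{-1/3}$.  By iteration,
  \begin{align*}
    f(u)^2\le2^{-\lfloor L/m\rfloor}(1+\log n)+2n^{-1/3},
  \end{align*}
  which is negligible because $L/m\ge(\log n)^{\gamma/5}$.

  The entries of $J_nf$ are at most $n^{-1/2}|f|$ in absolute value.
  So the eigenvector in 1) satisfies \eqref{e:approx}.  In 2), for any
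  unit vector $h$, the vector $f=(R-R^u)h/(3\Lambda)$ has $|f|\le1$
  and satisfies \eqref{e:approx} with $\ev=0$.  Thus $(R-R^u)e_u$ has
  negligible norm.  Finally, \eqref{e:coercive} gives $R^u_{uu}\le C$
  and $|R^ue_u|\le1/g$.
\end{proof}

The following lemma is the main step.  It bounds the average effect on
$R$ of one new edge in terms of the diagonal of $R$ alone.

\begin{lemma} \label{l:edge}
  Suppose all vertices of $U$ are good and $Q\ge1/\Lambda$.  For a
  non-edge $\{u,v\}$, let $G^+$ be $G$ with this edge added, let $U^+$
  be the set of vertices of $U$ that are good in $G^+$, and define
  $Q^+$ by \eqref{e:Q} from $G^+$ and $U^+$.  Then $Q^+$ is positive
  definite, and
  \begin{align} \label{e:update}
    (Q^+)^{-1}\le R-R\Gamma_{uv}R,
  \end{align}
  where $\Gamma_{uv}$ is symmetric, has norm at most $C$, vanishes
  outside $\{u,v\}^2$, and is zero unless $u,v\in U$.  Moreover, put
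  $a_v=1-bR_{vv}$.  Then for $i=1,2$,
  \begin{align} \label{e:drift}
    \frac1n\sum_{\text{\rm non-edges }\{u,v\}}\Gamma_{uv}+\frac bsJ_n
    \ge\frac1n\sum_{v\in U}\chi_i(a_v)-Cn^{-1/4}
    \quad\text{on } \Reals^U,
  \end{align}
  where, for a sufficiently large constant $C_1$,
  \begin{align*}
    \chi_1(a)=ba/r^2-C_1a^2, \qquad \chi_2(a)=a_+/C_1-C_1a_-.
  \end{align*}
\end{lemma}
\begin{proof}
  By Lemma \ref{l:local}, $-C\le a_v\le1$ for $v\in U$.  Recall that
  passing to a principal submatrix of a positive definite matrix
  decreases the padded inverse.  For $u,v\in U$, put
  \begin{align*}
    P=(e_u,e_v), \qquad
    V=\begin{pmatrix}1&-s\\-s&1\end{pmatrix}, \qquad
    \tilde Q=Q+PVP'.
  \end{align*}
  Then $Q^+$ is a principal submatrix of $\tilde Q$.  If $\tilde Q$ is
  positive definite, the resolvent identity gives $\tilde
  Q^{-1}=R-RP\Gamma P'R$, where
  \begin{align} \label{e:Gamma}
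    \Gamma=(V^{-1}+P'RP)^{-1}=V-VP'\tilde Q^{-1}PV,
  \end{align}
  and \eqref{e:update} holds with $\Gamma_{uv}=P\Gamma P'$.  We
  distinguish three kinds of non-edges.

  Call $\{u,v\}$ regular if $u,v\in U$, $|R_{uv}|\le n^{-1/4}$ and
  $a_ua_v\le1$.  With $\tilde s=s-bR_{uv}$, direct calculation gives
  \begin{align} \label{e:regular}
    \frac{\det\tilde Q}{\det Q}=\frac{\tilde s^2-a_ua_v}{b}\ge\frac12,
    \qquad
    \Gamma=\frac{b}{\tilde s^2-a_ua_v}
    \begin{pmatrix}a_v&-\tilde s\\-\tilde s&a_u\end{pmatrix}.
  \end{align}
  As $V$ has only one negative eigenvalue, $\tilde Q$ has at most one
  nonpositive eigenvalue.  Its determinant is positive, so it is
  positive definite.  Clearly $\Gamma$ is bounded.

  Next, let $\{u,v\}$ be not regular, with $u,v\in U^+$.  Lemma
  \ref{l:local} applies to $G^+$ and $U$ at both $u$ and $v$.  If $f$
  were a unit eigenvector of $\tilde Q$ with eigenvalue below
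  $1/(2\Lambda)$, then $f(u)$ and $f(v)$ would be negligible, and so
  would be $f'\tilde Qf-f'Qf$.  This contradicts $Q\ge1/\Lambda$.
  Thus $\tilde Q\ge1/(2\Lambda)$.  By Lemma \ref{l:local} again,
  $P'\tilde Q^{-1}P$ is bounded, and by \eqref{e:Gamma} so is $\Gamma$.

  Any remaining non-edge has an endpoint outside $U^+$.  Then $Q^+$ is
  a principal submatrix of $Q$ plus a nonnegative diagonal matrix, and
  we take $\Gamma_{uv}=0$.

  To prove \eqref{e:drift}, let $f\in\Reals^U$ and set $\Gamma_{uv}=0$
  for edges of $G$.  Up to $O(|f|^2/n)$, the form on the left is
  $n^{-1}$ times the sum over all pairs $\{u,v\}\subset U$ of
  \begin{align*}
    \Phi_{uv}=f'\Gamma_{uv}f+(2b/s)f(u)f(v).
  \end{align*}
  For a regular pair, \eqref{e:regular} shows that up to an error
  $O(n^{-1/4})[f(u)^2+f(v)^2]$, $\Phi_{uv}$ equals
  \begin{multline*}
    \frac{b}{r^2-a_ua_v}
    \Big[a_vf(u)^2+a_uf(v)^2-\frac{2a_ua_v}{s}f(u)f(v)\Big]\\
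    \ge\frac{b}{r^2-a_ua_v}
    \big[(a_v-a_v^2/r)f(u)^2+(a_u-a_u^2/r)f(v)^2\big].
  \end{multline*}
  The factor in front lies between two positive constants and equals
  $b/r^2+O(|a_ua_v|)$.  Also $a-a^2/r\ge(1-1/r)a_+-Ca_-$ on the range
  of the $a_v$.  Therefore, for $i=1,2$,
  \begin{align} \label{e:pair}
    \Phi_{uv}\ge[\chi_i(a_v)-Cn^{-1/4}]f(u)^2
    +[\chi_i(a_u)-Cn^{-1/4}]f(v)^2.
  \end{align}
  If $a_ua_v>1$, then $a_u,a_v\le-1/C$, and \eqref{e:pair} holds for
  large $C_1$ because $\Gamma_{uv}$ is bounded.  The pairs not yet
  covered are edges or have $|R_{uv}|>n^{-1/4}$.  Since
  $|Re_u|\le(\log n)^2$, each $u\in U$ is in at most $n^{3/4}$ of
  them, and for each of them \eqref{e:pair} fails by at most
  $C[f(u)^2+f(v)^2]$.  Summing over the pairs gives \eqref{e:drift}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:upper}]
  Let $(G_t)_{0\le t\le p}$ start from the empty graph, with each
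  absent edge appearing at rate $1/(n-t)$.  Then $G_t\sim\drg(n,t/n)$.
  We choose a level $\kappa_t$ and a continuous barrier $z_t$ with
  $z_p=\eps$.  If $p\ne\theta$, first fix $\sigma>0$ and then
  $\delta\in(0,1/2)$ so small that
  \begin{align*}
    \omega:=\frac{1-2\delta}{(1+\delta)^2\rho e^{\sigma p}}>1,
    \qquad (1+\delta)^3-1\le\sigma|\theta-p|/2.
  \end{align*}
  \begin{enum}
  \item If $p<\theta$, let $z_t=\eps e^{\sigma(p-t)}
    (\theta-t)/(\theta-p)$ and $\kappa_t=(1+\delta)z_t$.  At time $t$
    we apply Section \ref{s:tree} with $p_0\in[t,p]$ such that
    $\theta-t\le(1+\delta)(\theta-p_0)$.  Finitely many positive
    values of $p_0$ suffice for all $t$, so the estimates are uniform.
  \item If $p>\theta$, apply Section \ref{s:tree} with $p_0=p$, and
    let $\eta$ be given by Lemma \ref{l:rec}.  For $t<p-\eta$, let
    $z_t=-(1+t)\eps$ and $\kappa_t=0$.  On $[p-\eta,p]$, continue
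    $z_t$ linearly to $z_p=\eps$, and let $\kappa_t=(1+\delta)\eps$.
  \item If $p=\theta$, let $\delta=1/4$, $z_t=\eps(1+t)/(1+p)$ and
    $\kappa_t=0$.
  \end{enum}
  In all cases \eqref{e:margin} holds, and so does \eqref{e:range}
  when $\kappa_t>0$.  Let $U_t$ be the set of vertices that are good
  in $G_{t'}$ at level $\kappa_{t'}$ for all $t'\le t$.  Define $Q_t$
  and $R_t$ by \eqref{e:Q} from $G_t$, $U_t$ and $z_t$.  We shall show
  that for each choice of $s=\pm r$, w.h.p.
  \begin{align} \label{e:goal}
    |U_p|>n-l \quad\text{and}\quad Q_p \text{ is positive definite}.
  \end{align}
  This implies the proposition.  For $s=r$, \eqref{e:goal} shows that
  $H_{G_p}-\eps-scJ_n$ is positive definite on $\Reals^{U_p}\cap
  1_n^\perp$, which has codimension at most $l$.  By
  \eqref{e:inertia}, at most $l$ eigenvalues of $M_n$ are $\ge1/r$.
  For $s=-r$, we have $-scJ_n\ge(bp/s)J_n$, so the same matrix is
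  positive definite on $\Reals^{U_p}$, and at most $l-1$ eigenvalues
  are $\le-1/r$.

  \medskip\noindent\emph{Step 1: the size of $U_p$.}
  Let $\kappa_t>0$.  If $p<\theta$, Proposition \ref{p:rate} gives
  $\xi_{p_0}\ge\xi_p\cdot(\theta-p_0)/(\theta-p)$.  Hence in both
  cases $(1-2\delta)c\,\xi_{\hat p_0}(\log n)/\kappa_t\ge
  \omega\log(n/l)$.  By \eqref{e:tree-up}, for each fixed $K\ge1$,
  \begin{align} \label{e:rare}
    \pr_t\{\mu(T)<K\kappa_t\}\le n^{o(1)}(l/n)^{\omega/K}.
  \end{align}
  By Lemma \ref{l:rec}, the bound with $K=1$ also holds for the event
  $\Cal F$ at level $\kappa_t$.  If $\kappa_t=0$, the probability in
  \eqref{e:rare} is zero by \eqref{e:form}.

  Fix $K\ge(r+1)/(r-1)$.  Suppose $u$ is not good at time $t$ and the
  degrees are at most $\log n$.  By \eqref{e:unicyclic}, either the
  search tree of $B(u)$ has $\mu<\kappa_t$, or it has $\mu<K\kappa_t$
  and there is one other edge, or there are at least two other edges.
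  By Lemma \ref{l:compare}, \eqref{e:rare} and $l/n\le n^{-\alpha}$,
  there is a constant $\alpha_1\in(0,1/4)$ such that for all $t$,
  \begin{align*}
    \pr\{u\text{ is not good at time }t\}\le ln^{-1-2\alpha_1}.
  \end{align*}
  With probability $1-O(n^{-2})$, $u$ is isolated, hence good, until
  time $n^{-2}$.  The level $\kappa_t$ increases only at time $p-\eta$
  in case 2).  At any other time, $u$ can cease to be good only upon
  the arrival of an edge that belongs to the new $B(u)$.  If $G$
  contains an edge $e$, then
  $\pr\{G_t=G-e\}/(n-t)=\pr\{G_t=G\}/t$.  So the expected number of
  such arrivals after time $n^{-2}$ is at most
  \begin{align*}
    \int_{n^{-2}}^p\mean[\text{number of edges of }B(u)\text{ in }G_t;
    \ u\text{ is not good at time }t]\,\frac{dt}{t}
    \le ln^{-1-2\alpha_1+o(1)}.
  \end{align*}
  Here we used that $B(u)$ has at most $N^2$ edges, except with
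  probability $O(n^{-10})$.  Thus $\mean(n-|U_p|)\le ln^{-\alpha_1}$,
  and $\pr\{|U_p|\le n-l\}\le n^{-\alpha_1}$.

  \medskip\noindent\emph{Step 2: the drift.}
  Define a function of rooted graphs by
  \begin{align*}
    \bar a_t(T)=1-b[(H_T^L-z_t)^{-1}]_{oo}
    \quad\text{if } T\in\Cal T \text{ and } \mu(T)\ge\kappa_t,
  \end{align*}
  and $\bar a_t=0$ otherwise.  By \eqref{e:coercive}, $-C\le\bar
  a_t\le1$.  Writing $\dot z_t$ for the right derivative of $z_t$, we
  claim that for $t<p$,
  \begin{align} \label{e:claim}
    \max_{i=1,2}\mean_t\chi_i(\bar a_t(T))-\dot z_t\ge2(\log n)^{-2}.
  \end{align}
  If $\kappa_t=0$, then $z_t<0$, so $\bar a_t\ge0$ by \eqref{e:form}.
  Then $\chi_2(\bar a_t)\ge0$, and \eqref{e:claim} follows from $-\dot
  z_t\ge|\eps|/(1+p)$.  Let $\kappa_t>0$, and define $S$ and $\Cal F$
  at level $\kappa_t$.  The event $\Cal F\cup\{T\notin\Cal T\}$ has
  negligible probability.  Outside it, \eqref{e:pivot} and
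  $z_t\le\kappa_t$ give
  \begin{align*}
    \bar a_t\ge-S/(b-S), \qquad
    (\bar a_t)_-\le S_+/b+CS_+^2\le CS_+.
  \end{align*}
  If $p>\theta$, parts 2) and 4) of Lemma \ref{l:rec} now yield
  $\mean_t\chi_2(\bar a_t)\ge1/C$, while $\dot z_t=O(\eps)$.  If
  $p<\theta$, then $z_t>0$, and the vector $f(v)=s^{-|v|}$, $|v|\le
  L$, shows that
  \begin{align*}
    [(H_T^L-z_t)^{-1}]_{oo}\ge f(o)^2/f'H_T^Lf
    =1/(b+Z_{L+1}r^{-2L})
  \end{align*}
  whenever $\mu(T)\ge\kappa_t$.  So $(\bar a_t)_+\le
  Z_{L+1}\theta^{-L}/b$, which has negligible mean.  By parts 2) and
  3) of Lemma \ref{l:rec},
  \begin{align*}
    \mean_t\chi_1(\bar a_t)\ge-\frac{\mean_tS_+}{r^2}-C\eps^2
    \ge-\frac{(1+\delta)^3z_t}{\theta-t}-C\eps^2.
  \end{align*}
  Since $-\dot z_t=z_t/(\theta-t)+\sigma z_t$ and $z_t\ge\eps$, the
  left hand side of \eqref{e:claim} is at least
  $\sigma\eps/2-C\eps^2$.  This proves \eqref{e:claim}.

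  Let $\Omega_t$ be the event that $|U_t|>n-l$ and that in $G_t$ all
  degrees are at most $\log n$, at most $\sqrt n$ of the $B(v)$
  contain a cycle, and
  \begin{align*}
    \Big|\frac1n\sum_v\chi_i(\bar a_t(B(v)))
    -\mean_t\chi_i(\bar a_t(T))\Big|\le n^{-1/4}, \quad i=1,2.
  \end{align*}
  Apply Lemma \ref{l:compare} to the rescaled positive and negative
  parts of $\chi_i(\bar a_t)$.  Together with Step 1 and the Markov
  and Chebyshev inequalities, it gives $\pr(\Omega_t^c)\le
  2n^{-\alpha_1}$ for each $t$.  On $\Omega_t$, for all but $lN+\sqrt
  n$ vertices $v$, $B(v)$ is a tree contained in $U_t$.  If also
  $Q_t\ge1/\Lambda$, then for these vertices $a_v-\bar a_t(B(v))$ is
  negligible by Lemma \ref{l:local}.  Hence, by \eqref{e:drift} and
  \eqref{e:claim}, on $\Omega_t\cap\{Q_t\ge1/\Lambda\}$,
  \begin{align} \label{e:positive}
    \Xi_t:=\frac{1}{n-t}\sum_{\text{non-edges}}\Gamma_{uv}
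    +\frac bsJ_n-\dot z_t\ge(\log n)^{-2}
    \quad\text{on } \Reals^{U_t}.
  \end{align}

  \medskip\noindent\emph{Step 3: a supermartingale.}
  Let $t_*$ be the first time at which $Q_t$ has an eigenvalue at most
  $1/\Lambda$, with $t_*=\infty$ if there is none.  By Lemma
  \ref{l:edge}, $Q_t$ is positive definite up to and including time
  $t_*\wedge p$.  For such $t$, put
  \begin{align*}
    \Psi_t=\tr e^{\beta R_t}, \qquad \beta=(\log n)^{-7}.
  \end{align*}
  As $Q_0=b-z_0$, we have $\Psi_0\le2n$.  Between jumps, $\dot
  R_t=-R_t[(b/s)J_n-\dot z_t]R_t$.  The removal of vertices at time
  $p-\eta$ can only decrease $\Psi_t$.  Consider the arrival of an
  edge $\{u,v\}$, let $R$ be the inverse just before it, and put
  $X=-R\Gamma_{uv}R$.  By Lemma \ref{l:local}, $X$ has norm at most
  $C(\log n)^4$, and
  \begin{align*}
    X^2\le C(\log n)^4R(e_ue_u'+e_ve_v')R.
  \end{align*}
  The Golden-Thompson inequality states that $\tr e^{X_1+X_2}\le\tr
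  (e^{X_1}e^{X_2})$ for symmetric $X_1$ and $X_2$ (\cite{bhatia},
  Section IX.3).  With \eqref{e:update}, it bounds the value of $\Psi$
  after the jump by
  \begin{align*}
    \tr e^{\beta(R+X)}\le\tr(e^{\beta R}e^{\beta X})
    \le\tr[e^{\beta R}(I+\beta X+\beta^2X^2)].
  \end{align*}
  Summing over the non-edges, we find that for $t<t_*$ the
  infinitesimal drift of $\Psi_t$ is at most
  \begin{align*}
    -\beta\tr\big(e^{\beta R_t}R_t[\Xi_t-C\beta(\log n)^4]R_t\big).
  \end{align*}
  On $\Omega_t$ this is nonpositive, by \eqref{e:positive}.  It is
  always at most $\Lambda^2\Psi_t$, because $\Xi_t$ has bounded norm.
  Let $\upsilon_t$ be the Lebesgue measure of the set of $t'\le t$ for
  which $\Omega_{t'}$ fails.  Then $\Psi_te^{-\Lambda^2\upsilon_t}$,
  stopped at $t_*$, is a nonnegative supermartingale.  If $t_*\le p$,
  then $\Psi_{t_*}\ge e^{\beta\Lambda}=e^{(\log n)^2}$.  Consequently,
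  \begin{align*}
    \pr\{t_*\le p\}
    \le\pr\{\Lambda^2\upsilon_p>1\}+2ne^{1-(\log n)^2}
    \le2p\Lambda^2n^{-\alpha_1}+o(1)\to0.
  \end{align*}
  This and Step 1 give \eqref{e:goal}.
\end{proof}

\section{Lower bound of extremal eigenvalues} \label{s:lower}
We keep the assumptions of Theorem \ref{t:main}, with
$\gamma\in(0,1)$ fixed.

\begin{prop} \label{p:lower}
  If $p\ne\theta$, let $\eps=\rho\eps_n$ with $\rho>1$ fixed.  If
  $p=\theta$, let $\eps=(\log n)^{-2+\gamma}$.  Then w.h.p.\
  $\ev_{n-l}(M_n)>1/r$ and $\ev_l(M_n)<-1/r$.
\end{prop}
\begin{proof}
  Let $\pi=\pr_p\{T\in\Cal T,\ \mu(T)<\eps\}$.  We first show that
  $n\pi\ge ln^{\alpha_2}$ for a constant $\alpha_2>0$.  If
  $p\ne\theta$, choose $\delta$ with $1+\delta<\rho$.  Then
  \eqref{e:tree-low} gives
  $\pi\ge(l/n)^{(1+\delta)/\rho}-O(n^{-10})$, which suffices.  If
  $p=\theta$, then by the Kesten-Stigum theorem there is $C$ such
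  that, with positive probability, $1/C\le Z_k/\theta^k\le C$ for all
  $k$.  On this event, take $f(v)=s^{-|v|}\min(|v|,L+1-|v|)$ for
  $|v|\le L$.  As $\eps L\to0$, \eqref{e:form} gives $f'H_T^Lf\le CL$,
  while $|f|^2\ge L^3/C$.  So $\mu(T)\le C/L^2<\eps$, and $\pi$ is
  bounded away from zero.

  Let $G\sim\drg(n,p/n)$.  By Lemma \ref{l:compare} and Chebyshev's
  inequality, w.h.p.\ at least $n\pi/2$ vertices $u$ have $B(u)\in\Cal
  T$ and $\mu(B(u))<\eps$.  Also w.h.p., each $B(u)$ meets at most
  $N^2$ of the $B(v)$.  We can therefore select $l+1$ of these
  vertices with disjoint $B(u)$.  Each carries a vector $f$, supported
  within distance $L$ of $u$, with $f'(H_G-\eps)f<0$.  No edge joins
  two of the supports, so $H_G-\eps$ is negative definite on the span
  of these vectors.  For $s=r$, the same is true of $H_G-\eps-scJ_n$.
  For $s=-r$, it is true on the intersection of the span with
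  $1_n^\perp$, which has dimension at least $l$.  The conclusion
  follows from \eqref{e:inertia}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
  We have $1/r=\tau_c-(1+o(1))\eps/(2\theta^{3/2})$.  For
  $p\ne\theta$, apply Propositions \ref{p:upper} and \ref{p:lower}
  with $\rho$ arbitrarily close to 1.  For $p=\theta$, we may assume
  $\gamma<1$, and the same propositions apply, as
  $|1/r-\tau_c|\le|\eps|$.
\end{proof}

The rate changes abruptly at $p=1+c$.  By part 3) of Proposition
\ref{p:rate}, the ratio $\xi_{\hat p}/\xi_1$ is at most $(1+c-p)/c$
for $1\le p<1+c$, but at least 1 for all $p>1+c$.  Theorem
\ref{t:main} is also consistent with the simulations in \cite{chi}.
There, $\sev(M_n)$ was visibly below $\tau_c$ for most parameter
values.  It reached $\tau_c$ in a substantial fraction of the samples
only for $(c,p)=(0.5,1.5)$ and $(1,2)$, and these are exactly the
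simulated pairs with $p=1+c$.

\section{A formula for the rate of convergence} \label{s:rate}
The function $\phi_t$ in \eqref{e:phi} can be computed from a power
series and a functional equation.

\begin{prop} \label{p:rate}
  Let $0<t<\theta$.
  \begin{enum}
  \item The function $\phi_t$ is a convex increasing bijection of
    $[0,\infty)$, and
    \begin{align} \label{e:functional}
      \phi_t(y)=y+t(e^{\phi_t(y/\theta)}-1).
    \end{align}
    Moreover, $\phi_t(y)=\sum_{j\ge1}k_jy^j/j!$, where
    \begin{align} \label{e:cumulant}
      k_1=\frac{\theta}{\theta-t}, \qquad
      k_j=\frac{t}{\theta^j-t}\sum_{\Pi}\prod_{B\in\Pi}k_{|B|},
      \quad j\ge2,
    \end{align}
    with $\Pi$ running over the partitions of $\{1,\ldots,j\}$ into at
    least two blocks.
  \item As $x\toi$, $\xi_t(x)/\theta^{\log^*x}$ stays between two
    positive constants, and $\xi_t(x^a)/\xi_t(x)\to1$ for each $a>0$.
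  \item For each $x>0$, $\xi_t(x)/(\theta-t)$ is nonincreasing in $t$.
  \end{enum}
\end{prop}
\begin{proof}
  Define $\phi_{t,h}$ as $\phi_t$, with the sum in $W$ restricted to
  $k\le h$.  Then $\phi_{t,0}(y)=y$, and conditioning on the first
  generation gives $\phi_{t,h+1}(y)=y+t(e^{\phi_{t,h}(y/\theta)}-1)$.
  For small $y\ge0$, $y+t(e^{2k_1y/\theta}-1)\le2k_1y$.  So by
  induction $\phi_{t,h}(y)\le2k_1y$ on an interval that does not
  depend on $h$.  Monotone convergence gives \eqref{e:functional} and
  the finiteness of $\phi_t$ near 0, and \eqref{e:functional} extends
  the finiteness to all $y$.  As the logarithm of a Laplace transform
  of $W\ge1$, $\phi_t$ is convex and increasing, with $\phi_t(y)\ge
  y$.  Since $\phi_t(y)=y+t(\mean_te^{yW/\theta}-1)$, it extends to an
  entire function.  Its derivatives at 0 satisfy $k_1=1+tk_1/\theta$
  and $k_j=t\theta^{-j}\mean_tW^j$ for $j\ge2$.  Expressing moments in
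  terms of cumulants gives \eqref{e:cumulant}.

  By \eqref{e:functional}, $\log\phi_t(\theta y)=\phi_t(y)+O(1)$ as
  $y\toi$.  Thus $x_j=\phi_t(\theta^j)$ satisfies $x_{j+1}/2\ge
  e^{x_j/2}$ and $2x_{j+1}\le e^{2x_j}$ for large $j$.  It follows
  that $\log^*x_j=j+O(1)$, which gives the order of $\xi_t$.  Next,
  $\log\log\phi_t(y)=\phi_t(y/\theta^2)+O(1)$.  By convexity, for any
  $\delta>0$,
  \begin{align*}
    \log\log\phi_t((1+\delta)y)-\log\log\phi_t(y)
    \ge\delta\phi_t(y/\theta^2)-O(1)\toi.
  \end{align*}
  So for each $a>1$ and large $y$, $\phi_t((1+\delta)y)\ge\phi_t(y)^a$.
  This means $\xi_t(x)\le\xi_t(x^a)\le(1+\delta)\xi_t(x)$ for large
  $x$.  The case $a<1$ follows on replacing $x$ by $x^a$.

  Finally, by \eqref{e:cumulant} and induction on $j$,
  $(\theta-t)^jk_j$ is nondecreasing in $t$.  Hence so is
  $\phi_t((\theta-t)y)$, which is equivalent to 3).
\end{proof}

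\end{document}
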